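# Stacked models for patient-level detection: how many stages post-processing needs

Claude

*Autonomous unpublished manuscript*

**Abstract** A detection system is often judged by how many sick patients it flags within a budget of false alarms. One can train for this measure directly, or fit standard regression models and post-process their output. We study the second approach in an idealized form: every fit is an exact conditional mean, the regression targets are arbitrary functions of the labels, and each stage of a stack chooses its targets deterministically from the earlier fits. Suppose a patient has $k$ candidate lesions, at most $s$ of them malignant. Let $r^*(s)=\ln\ln s/(2\ln\varphi)$, where $\varphi$ is the golden ratio. If $k\ge s^{20}$, every stack with $r^*(s)-O(1)$ stages of polynomially many models fails on some population: it detects almost nobody, although almost everybody could be detected. Conversely, suppose that pairs of labels have bounded lift, apart from a bounded number of malignant neighbors per candidate. Then $r^*(s)+O(1)$ stages come within any fixed error of $1-1/e$ times the optimal sensitivity, using $O(k^2)$ models per stage when the other parameters are fixed. The hard populations also have bounded lift, so under this assumption the number of stages is determined up to an additive constant.

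**Keywords** Medical data mining · FROC · Post-processing · Stacking · Label dependence

## 1 Introduction

Rosset et al. (2010) describe two ways of adapting a model to a real-life performance measure. The measure can be built into the training objective, or standard models can be fitted and their scores post-processed. For the patient-level free-response ROC (FROC) curve of KDD Cup 2008 they took the second route.

They derived a ranking index under two assumptions: the probabilities of malignancy are exact, and the labels of a patient's candidates are independent. They also observed that the labels are in fact related. To use this, they added a second modeling stage built on the scores of the first, a form of stacking (Wolpert 1992). Neither the index nor the second stage improved the competition measure.

This leaves a basic question. When labels are dependent, can standard models followed by post-processing do the work of direct optimization, and how many stages does that take? We grant the modeler exact fits and any polynomial number of regression targets of his or her own design. The answer involves the function

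$$r^*(s)=\frac{\ln\ln s}{2\ln\varphi},\qquad \varphi=\frac{1+\sqrt5}{2},$$

where $s$ bounds the number of malignant candidates among a patient's $k$ candidates.

*No fixed depth is enough.* Let $k\ge s^{20}$. For every deterministic stack with $r^*(s)-O(1)$ stages there is a population on which the optimal sensitivity is near 1 and that of the stack is near 0. A single convex fit aimed at the measure always obtains $1-1/e$ of the optimum. See Theorem 1 in Sect. 3.

*Pairwise models attain the bound.* Suppose that pairs of labels have bounded lift, except for a bounded number of malignant neighbors per candidate. Then $r^*(s)+O(1)$ stages match the guarantee of the convex fit up to any fixed error. For fixed $s$ and fixed dependence parameters, each stage has $O(k^2)$ models. The hard populations satisfy this assumption, so any larger polynomial number of models saves only a bounded number of stages. See Theorem 2 in Sect. 4.

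### 1.1 Idealized stacks and real projects

Our results concern the information that fitted models contain. They are worst-case statements about populations, and they do not diagnose the KDD Cup data. We ignore estimation error and the cost of computation. This strengthens the negative result, but it means that the positive result is not a practical recipe.

Our models predict functions of the labels from the features and from earlier predictions. Models that take the true labels of other candidates as inputs, such as classifier chains (Dembczyński et al. 2010), lie outside this framework.

## 2 The problem: measure, models and dependence

### 2.1 FROC definitions

A patient has features $X$, taking finitely many values, and a set $Y\subseteq[k]=\{1,\dots,k\}$ of malignant candidates. A *population* is a joint law of $(X,Y)$ with $\mathbb P(Y\neq\emptyset)>0$. A *rule* marks a random set $S\subseteq[k]$ that is conditionally independent of $Y$ given $X$. Thresholding a ranking is one example. Define

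$$\mathrm{sens}(S)=\mathbb P(S\cap Y\ne\emptyset\mid Y\neq\emptyset),\qquad \mathrm{FP}(S)=\mathbb E|S\setminus Y|.$$

The optimal FROC curve is $\mathrm{OPT}(b)=\max\{\mathrm{sens}(S):\mathrm{FP}(S)\le b\}$. We work at one budget $b>0$ at a time. For a vector $u$, write $u(Y)=\sum_{i\in Y}u_i$.

Direct optimization supplies a benchmark. Choose $u=u(X)\in[0,1]^k$ to maximize $\mathbb E\min\{1,u(Y)\}$ subject to $\mathbb E\sum_{i\notin Y}u_i\le b$, and mark each $i$ independently with probability $u_i$. This is a convex program with a hinge loss. The marking probabilities of an optimal rule are feasible for it, and

$$1-\prod_{i\in Y}(1-u_i)\ge(1-1/e)\min\{1,u(Y)\}.$$

The resulting sensitivity is therefore at least $(1-1/e)\mathrm{OPT}(b)$. This is the standard relaxation of maximum coverage (Ageev and Sviridenko 2004).

### 2.2 Stacks

An *$(r,d)$-stack* knows $k$, $b$ and the law of $X$. In each of $r$ stages it chooses at most $d$ real-valued *targets* $f(X,Y)$ and receives the exact regression functions

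$$x\mapsto\mathbb E[f(X,Y)\mid X=x].$$

The targets are a deterministic, but otherwise arbitrary, function of the fits from earlier stages. After the last stage the stack outputs a rule.

The index of Rosset et al. uses one stage, with the $k$ targets $\mathbf 1(i\in Y)$. At the other extreme, about $k^s$ targets reveal the whole law of $Y$ when $|Y|\le s$. We are interested in $k^t$ targets, where $t$ does not depend on $s$.

### 2.3 Dependence between candidates

Put $p_i(x)=\mathbb P(i\in Y\mid X=x)$ and $p_{il}(x)=\mathbb P(i,l\in Y\mid X=x)$. For $M,\Lambda\ge1$, the class $\mathcal P(s,M,\Lambda)$ consists of the populations with $|Y|\le s$ that have, for each $x$, a graph of *neighbors* on $[k]$ such that:

- almost surely, each malignant candidate has at most $M-1$ malignant neighbors;
- distinct non-neighbors have lift at most $\Lambda$, that is, $p_{il}(x)\le\Lambda p_i(x)p_l(x)$.

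Neighbors may be arbitrarily dependent, as when several candidates point to one lesion. The graph need not be known, and nothing further is assumed about triples or larger sets.

## 3 The limits of post-processing

**Theorem 1** *For every $\eta\in(0,1)$ and integer $t\ge1$ there is a constant $r_1$ with the following property. Let $s\ge3$, $k\ge s^{20}$ and $1\le r\le r^*(s)-r_1$. Then there is a budget $b$ such that every $(r,k^t)$-stack fails on some population in $\mathcal P(s,1,s^7)$, in the sense that*

$$\mathrm{OPT}(b)\ge1-\eta,$$

*while the rule $S$ produced by the stack has $\mathrm{sens}(S)\le\eta$ or $\mathrm{FP}(S)>b/\eta$.*

Taking $s=\lfloor k^{1/20}\rfloor$ shows that unrestricted populations with $k$ candidates require $r^*(k)-O(1)$ stages.

In the hard population all patients have the same features. The useful candidates are those that agree with a hidden key in each of $r+1$ layers. Each stage can expose one layer. The next layer is concealed by a small group of patients with many malignant candidates, who cancel its contribution to all low-order moments.

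The sizes of these groups explain the golden ratio. To conceal $c$ agreements with a key layer over an alphabet of size $q$, we use the binomial fluctuations of about $qc^2$ candidates. To keep the extra candidates useless for detection, $q$ is taken to be about the ratio of two successive sizes. The logarithms of the sizes then satisfy $\lambda_{i+1}\approx3\lambda_i-\lambda_{i-1}$, which grows at rate $\varphi^2$.

With constant features, a stack is a statistical query algorithm (Kearns 1998) with exact answers and limited adaptivity. Kasiviswanathan et al. (2011) separated one round of statistical queries from two, using a key that has to be learned first. Dagan and Feldman (2020) proved one-round lower bounds by combining moment matching with a random translation. We use both ideas. Our key table resembles the pattern matrices of Sherstov (2011).

That low-order moments need not determine the probability of a union goes back to Linial and Nisan (1990). A recent preprint (arXiv:2612.23797) treats adaptively chosen intersection probabilities. Balkanski et al. (2017) showed that coverage cannot be optimized from sampled function values. Layered instances appear in the round lower bounds of Balkanski and Singer (2018), for value queries to submodular functions, and of Assadi and Khanna (2018), for sets distributed among machines. Those bounds do not cover targets that inspect the whole label set in an arbitrary way.

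## 4 Post-processing with pairwise models

**Theorem 2** *For every $\eta\in(0,1)$ and $M\ge1$ there is a constant $r_2$ with the following property. For all $s\ge3$ and $\Lambda\ge1$ there is $C=C(s,M,\Lambda,\eta)$ such that, for all $k\ge2$ and $b>0$, some stack with at most $r^*(s)+r_2$ stages and $Ck^2$ targets per stage satisfies*

$$\mathrm{FP}(S)\le b,\qquad \mathrm{sens}(S)\ge(1-1/e)\,\mathrm{OPT}(b)-\eta$$

*on every population in $\mathcal P(s,M,\Lambda)$.*

Fix $t\ge3$, $M$ and $\eta\le1/5$, let $\Lambda\ge s^7$, and let $k$ be sufficiently large. By the two theorems, the least number of stages with which $k^t$ targets per stage can meet this guarantee is $r^*(s)+O(1)$. The $O(1)$ term does not depend on $s$, $\Lambda$ or $k$.

For comparison, general monotone submodular maximization under a cardinality constraint can be done to within $1-1/e-\eta$ in $O(\log k)$ rounds of value queries (Balkanski et al. 2019). It requires $\Omega(\log k/\log\log k)$ such rounds (Balkanski and Singer 2018).

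Our stack first groups the candidates into *colors*, using the weak regularity lemma of Frieze and Kannan (1999). It spends a small part of the budget on patients who can be detected cheaply from colors alone. It then finishes with a bounded number of continuous greedy steps (Calinescu et al. 2011).

To *add intensity* $z\ge0$ means to mark each candidate $i$ independently with probability $1-e^{-z_i}$. This multiplies the probability of missing a patient by $e^{-z(Y)}$. Given a partition into colors, the *profile* of $Y$ lists the number of its members of each color. To *fit the moments of* a weight $w(X,Y)$ means to fit all the targets

$$w\cdot\mathbf 1(Y\ne\emptyset)\cdot\mathbf 1(\text{the profile of }Y\text{ is }\sigma)\cdot\mathbf 1(T\subseteq Y),\qquad |T|\le2 .$$

Set

$$\varepsilon=\frac\eta4,\quad B=\frac{19M}{\varepsilon},\quad C_1=4MB+2+\frac{8B^2}{\varepsilon^2},\quad L=\Big\lceil\frac{C_1}{2\varepsilon}\Big\rceil,\quad J=\lceil r^*(s)\rceil .$$

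Below, $\mathbb E_x$ is expectation given $X=x$ and $Y\neq\emptyset$, and $\mathbb E_+$ is expectation given $Y\ne\emptyset$. Steps 1–3 run for all $x$ in parallel.

**Algorithm 1 (stacked post-processing)**

1. *One stage.* Fit $p_i(x)$ and $\pi(x)=\mathbb P(Y\neq\emptyset\mid X=x)$. Mark nothing where $\pi(x)=0$. Elsewhere put
$$a_i=\frac{p_i(x)}{\pi(x)},\qquad c_i=\frac Bb\cdot\frac{\mathbb P(Y\ne\emptyset)}{\pi(x)}\,(1-p_i(x)).$$
Mark the candidates with $a_i>sc_i$, discard those with $a_i\le\varepsilon c_i/B$, and let $U$ be the rest. Let $w_0$ indicate that $Y$ contains no marked candidate. Put $\mathcal C_0=\{U\}$.

2. *One stage for each $j=0,\dots,J$.*

   (a) Fit the moments of $w_0$ for the partition $\mathcal C_j$.

   (b) If $j\ge1$, choose $z\ge0$ on $U$, constant on each color of $\mathcal C_j$, to maximize $\mathbb E_x[w_{j-1}(1-e^{-z(Y)})]-\sum_ic_iz_i$. Add intensity $z$ and put $w_j=w_{j-1}e^{-z(Y)}$.

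   (c) Compute $R_i^j=\mathbb E_x[w_j\mathbf 1(i\in Y)]/c_i$ for $i\in U$. Refine $\mathcal C_j$ to a partition $\mathcal C_{j+1}$ with as few colors as possible, subject to two conditions.

   - **(C1)** On each color, all the $R_i^j$ lie in one of the intervals $[0,2),[2,4),[4,8),\dots$
   - **(C2)** If $u\in[-1,1]^U$ and $\sum_{i\in G}c_iu_i=0$ for every color $G$, then $\mathbb E_x[w_j\,u(Y)^2]\le M\sum_ic_iR_i^ju_i^2+1$.

3. Mark the candidates with $R_i^J\ge2$. Let $U'$ be the rest of $U$.

4. *One stage for each of $L$ repetitions.* Let $m(X,Y)$ be the probability that the marks so far miss $Y$. Fit the moments of $m$ for $\mathcal C_{J+1}$. Choose $v=v(X)\in[0,1]^{U'}$ with $\mathbb E_+\sum_ic_iv_i\le B$, and an event $\mathcal G$ determined by $X$ and the profile, to maximize
$$\mathbb E_+\Big[m\,\mathbf 1_{\mathcal G}\Big(\frac{v(Y)}L-\frac{v(Y)^2}{2L^2}\Big)\Big].$$
Add intensity $v/L$.

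5. With probability $B/(B+19M)$ output the marked set, and otherwise output the empty set.

The partitions are nested, so $w_j$ equals $w_0$ times a function of the $\mathcal C_j$-profile. Steps 2(b) and 2(c) therefore need only the fits of Step 2(a).

## 5 Conclusion

With dependent labels, no deterministic stack of fixed depth and polynomial size can replace direct optimization of patient-level FROC, even if all its models are exact. Under bounded lift and with sufficiently many candidates, the required depth is $\ln\ln s/(2\ln\varphi)$ up to an additive constant.

Two limitations of the positive result remain. Our bound on the constant $C$ is exponential in a polynomial of $s,M,\Lambda$ and $1/\eta$. We also do not know whether $O(\log\log s)$ stages suffice with no restriction on the dependence. The lower bound applies to that case as well.

## Appendix: proof of Theorems 1, 2

We use three published results.

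- **Hypercontractivity** (O'Donnell 2014, Chap. 10). Let $\Gamma$ be an abelian group of order at most $Q$, and let $F$ be a real function on a finite power of $\Gamma$ with the uniform measure. For $p>2$,
$$\|F\|_p^2\le\sum_\chi(pQ)^{|\chi|}|\hat F(\chi)|^2,$$
where $|\chi|$ counts the coordinates on which the character $\chi$ is nontrivial. This is the general hypercontractivity theorem with noise parameter $(pQ)^{-1/2}$.

- **Reweighting** (Cohen et al. 2015, Theorem 2). Let $P$ be a distribution on a finite set, $V$ a space of real functions of dimension at most $N$, and $\varepsilon>0$. There is a function $w$ with values in $[0,1]$ such that $P(w\ne1)\le\varepsilon$ and
$$h(y)^2\le(N/\varepsilon)\int h^2\,dP\qquad\text{for all }h\in wV,\ y\in\operatorname{supp}P .$$
This is their statement for the matrix whose row $y$ is $\sqrt{P(y)}$ times the values of a basis of $V$ at $y$, with leverage bounds $NP(y)/\varepsilon$.

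- **Weak regularity** (Frieze and Kannan 1999). Let $U$ be a finite probability space, $W:U^2\to[0,1]$ and $\delta\in(0,1)$. There are a partition of $U$ into $2^{O(1/\delta^2)}$ parts and a function $W'$, constant on products of parts, such that $|\mathbb E_{i,l}[(W-W')(i,l)u_iu_l]|\le\delta$ for all $u\in[-1,1]^U$.

### A.1 The lower bound

Fix $\theta=1/q$. For a binary word $y$ of length $N$ with $N'$ ones, let $\mathrm{Kr}_\ell(N,N')$ be the sum of $\prod_{i=1}^{\ell}(y_{a_i}-\theta)$ over all ordered tuples of distinct positions $a_1,\dots,a_\ell$. These are Krawtchouk polynomials, and $|\mathrm{Kr}_\ell(N,N')|\le N^\ell$.

**Lemma 1** *For every integer $D\ge1$ there is an integer $A_D\ge1$ with the following property. Let $q\ge2$, $c\ge1$ and $1/\delta\ge2$ be integers, and let $\nu$ be a distribution on $\{0,\dots,c\}$. There is a distribution $\nu'$ on integer pairs $0\le N'\le N\le A_Dqc^2/\delta^2$ such that the following holds. With probability $1-\delta$ take $N=c$ and $N'\sim\nu$, and otherwise take $(N,N')\sim\nu'$. Then*

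$$\mathbb E[\mathrm{Kr}_\ell(N,N')\,h(N)]=0 \tag{1}$$

*for $1\le\ell\le D$ and every polynomial $h$ of degree less than $D$.*

*Proof* Put $\sigma^2=N\theta(1-\theta)$, $x=(N'-N\theta)/\sigma$ and $H_\ell=\mathrm{Kr}_\ell/\sigma^\ell$. The identity $(y_a-\theta)^2=(1-2\theta)(y_a-\theta)+\theta(1-\theta)$ gives

$$H_{\ell+1}=\Big(x-\frac{\ell(1-2\theta)}\sigma\Big)H_\ell-\ell\Big(1-\frac{\ell-1}N\Big)H_{\ell-1}.$$

As $\sigma\to\infty$, the polynomials $H_1,\dots,H_D$ in $x$ therefore converge to the Hermite polynomials, uniformly on bounded sets and uniformly in $\theta$.

Every nontrivial linear combination of these Hermite polynomials is nonzero and has Gaussian mean zero, so it takes both signs. Thus $0$ is interior to the convex hull of their value vectors, and hence to the hull of finitely many of them. The possible values of $x$ form a grid of spacing $1/\sigma$ extending over $[-\sigma,\sigma]$. Consequently there are $\alpha>0$ and $\sigma_0$, depending only on $D$, with this property: if $\sigma\ge\sigma_0$, then every vector whose $\ell$th entry has absolute value at most $\alpha\sigma^\ell$ is the mean of $(\mathrm{Kr}_\ell(N,N'))_{\ell\le D}$ under some law of $N'$.

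Take $N_i=iAqc^2/\delta^2$ for $i=1,\dots,D$, where $A$ is a large integer depending on $D$. Lagrange interpolation gives $h(c)=\sum_i\beta_ih(N_i)$. Since $0\le c\le N_1$, we have $|\beta_i|\le\binom Di\le2^D$.

Let $\nu'$ choose $N$ uniformly among the $N_i$. Given $N=N_i$, let it choose $N'$ so that $\mathrm{Kr}_\ell(N_i,N')$ has mean

$$-(1-\delta)\frac D\delta\,\beta_i\,\mathbb E_\nu \mathrm{Kr}_\ell(c,N'),\qquad 1\le\ell\le D .$$

These means are at most $D2^Dc^\ell/\delta$ in absolute value, while $\sigma\ge\sqrt{A/2}\,c/\delta$. They are therefore attainable when $A$ is large. Equation (1) follows by substitution, with $A_D=DA$. □

**Lemma 2** *For all integers $D,K\ge2$ there is a constant $C_0$ such that the following exist for every $r\ge1$:*

- *an integer $s_0\le\exp(C_0\varphi^{2r})$;*
- *cyclic groups $\Gamma_1,\dots,\Gamma_{r+1}$ with $|\Gamma_{r+1}|=K$ and $\prod_j|\Gamma_j|\le2^rKs_0$;*
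- *a random array $\xi_a^j\in\Gamma_j$, indexed by slots $a\in[s_0]$ and layers $j\in[r+1]$;*
- *an event $\mathcal R$ of probability at least $1-1/K$.*

*They have three properties.*

**(N1)** *For $j\le r$ and $|T|\le D$, the vector $\xi_T^{j+1}$ is uniform given $\xi^j_T$ and all entries of the layers before $j$.*

**(N2)** *On $\mathcal R$, some slot is zero in every layer.*

**(N3)** *For every slot $a$ and vector $z$, $\ \mathbb P(\mathcal R,\ (\xi_a^1,\dots,\xi_a^r)=z)\le1/s_0$.*

*Proof* Put $\delta_j=2^{j-r-1}/K$, $s_r=1$ and $q_{r+1}=K$. For $j=r,\dots,1$ put

$$s_{j-1}=A_Dq_{j+1}s_j^2/\delta_j^2,\qquad q_j=1+s_{j-1}/s_j,$$

and let $\Gamma_j=\mathbb Z_{q_j}$ for all $j\le r+1$. The bound on $\prod_j|\Gamma_j|$ follows from $q_j\le2s_{j-1}/s_j$.

Write $\lambda_i=\ln s_{r-i}$. With constants depending on $D$ and $K$, we have $\lambda_0=0$, $\lambda_1=O(1)$ and $\lambda_{i+1}\le3\lambda_i-\lambda_{i-1}+O(i)$. Since $\varphi^2+\varphi^{-2}=3$,

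$$\lambda_{i+1}-\varphi^{-2}\lambda_i\le\varphi^2(\lambda_i-\varphi^{-2}\lambda_{i-1})+O(i).$$

The left side is thus $O(\varphi^{2i})$, and so $\ln s_0=\lambda_r=O(\varphi^{2r})$.

Let $\nu_{r+1}$ be the point mass at 1. For $j=r,\dots,1$, apply Lemma 1 to $(q_{j+1},s_j,\delta_j,\nu_{j+1})$. Call the resulting distribution $\nu_j'$, and let $\nu_j$ be the law of $N$ in the resulting mixture. It is supported on $\{0,\dots,s_{j-1}\}$, as the next application requires.

Now draw nested sets, starting from $I_0=[s_0]$. At step $j=1,\dots,r$:

- With probability $1-\delta_j$, let $I_j$ be a uniform $s_j$-subset of $I_{j-1}$, and continue.
- Otherwise draw $(N,N')\sim\nu_j'$, choose $I_{j+1}\subseteq I_j\subseteq I_{j-1}$ uniformly with $|I_j|=N$ and $|I_{j+1}|=N'$, and stop.

Let $\mathcal R$ be the event of never stopping, and on it put $I_{r+1}=I_r$. Its probability is at least $1-\sum_j\delta_j\ge 1-1/K$.

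Given the sets, the entries of $\xi$ are independent. If $I_j$ is defined, $\xi_a^j$ is zero for $a\in I_j$ and uniform among the nonzero values for $a\in I_{j-1}\setminus I_j$. All other entries are uniform. Property (N2) is immediate.

For (N3), if $z=0$ the probability is at most $s_r/s_0=1/s_0$. If $z$ has exactly $j<r$ leading zeros, it is at most

$$\frac{s_j}{s_0}\cdot\frac1{(q_{j+1}-1)q_{j+2}\cdots q_r}\le\frac1{s_0}.$$

For (N1), condition also on the history before step $j$. If the process has stopped, layer $j+1$ is uniform and independent of the earlier layers. Otherwise $(|I_j|,|I_{j+1}|)$ has the mixture law of Lemma 1, and the two sets are uniformly placed in $I_{j-1}$.

Let $T_1\neq\emptyset$ and $T_2$ be disjoint subsets of $T\cap I_{j-1}$, and put $\ell=|T_1|$. By symmetry,

$$\mathbb E\Big[\mathbf 1(T_1\cup T_2\subseteq I_j)\prod_{a\in T_1}\big(\mathbf 1(a\in I_{j+1})-1/q_{j+1}\big)\Big]$$

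is a multiple of (1), with $h(N)$ the falling factorial of $N-\ell$ of length $|T_2|$. It therefore vanishes. By inclusion–exclusion, given $I_j\cap T$, the members of this set belong to $I_{j+1}$ independently with probability $1/q_{j+1}$. The vector $\xi_T^j$ depends only on $I_j\cap T$ and independent noise, so (N1) follows. □

The next lemma shows that, without the key, the mean of a target is sensitive only to low-order marginals of the array.

**Lemma 3** *Let $\Gamma$ be an abelian group of order at most $Q$. Let $\kappa:[s_0]\times[n]\to\Gamma$ and $g\in[n]^{s_0}$ be uniform and independent, and write $\kappa_g=(\kappa(a,g_a))_a$. Let $(\zeta,\xi,\xi')$ be independent of them, with $\xi,\xi'\in\Gamma^{s_0}$. Suppose that $(\zeta,\xi_T)$ and $(\zeta,\xi_T')$ have the same law whenever $|T|\le D$. For a real function $f$ put*

$$F(\kappa)=\mathbb E\big[f(\zeta,g,\kappa_g+\xi)-f(\zeta,g,\kappa_g+\xi')\mid\kappa\big].$$

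*Let $\|f\|^2=\mathbb Ef(\zeta,g,z)^2$, where $z\in\Gamma^{s_0}$ is uniform and independent of the rest. If $p>2$ and $pQ\le n$, then*

$$\|F\|_p\le2(pQ/n)^{(D+1)/2}\|f\|.$$

*Proof* Let $F_g$ be the same difference with $g$ fixed. Then $F=\mathbb E_gF_g$, and Jensen's inequality gives $\mathbb E_g\|F_g\|_2^2\le4\|f\|^2$.

The function $F_g$ depends only on the cells $(a,g_a)$ of the key. Average it over the cells with $a\notin T$. The result is the difference between the expectations of one function at $(\zeta,\xi_T)$ and at $(\zeta,\xi_T')$, which is zero if $|T|\le D$. Hence $\hat F_g(\chi)=0$ for $|\chi|\le D$.

The cells selected by $g$ contain the support of a given $\chi$ with probability at most $n^{-|\chi|}$. By Cauchy–Schwarz, $|\hat F(\chi)|^2\le n^{-|\chi|}\,\mathbb E_g|\hat F_g(\chi)|^2$. Hypercontractivity now gives

$$\|F\|_p^2\le\sum_{|\chi|>D}(pQ/n)^{|\chi|}\,\mathbb E_g|\hat F_g(\chi)|^2\le4(pQ/n)^{D+1}\|f\|^2.\qquad\square$$

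*Proof (of Theorem 1)* Apply Lemma 2 with $D=2t+1$ and $K=\lceil15/\eta^2\rceil$. Put $\Gamma=\prod_j\Gamma_j$, $Q=|\Gamma|$ and, in this proof, $\varepsilon=1/(rK)$.

Choose $r_1$ with $\varphi^{2r_1}\ge C_0$, so that $s_0\le s$. Increasing $r_1$ forces $s$ to be large in terms of $t$ and $\eta$. We may therefore assume that $2^rK$, $rK$ and $2(r+2)$ are all at most $s$. In particular $Q\le s^2$.

**The uncorrected population.** Let $X$ be constant, $n=\lfloor k/(s_0Q)\rfloor$ and $b=s_0n$. Index the candidates by $[s_0]\times[n]\times\Gamma$; any left over are never malignant. Given a key $\kappa:[s_0]\times[n]\to\Gamma$, draw $g$ uniformly and put

$$Y=\{(a,\ g_a,\ \kappa(a,g_a)+\xi_a):a\in[s_0]\}.$$

By (N2), the list $S_\kappa=\{(a,i,\kappa(a,i)):a\in[s_0],\,i\in[n]\}$ meets $Y$ with probability at least $1-1/K$. It has $b$ members.

For $0\le j\le r+1$, let $P_j$ be the law of $Y$ when the layers of $\xi$ after $j$ are replaced by independent uniform entries. It depends only on the first $j$ layers $\kappa^{\le j}$ of the key. Take $\kappa$ uniformly at random. Then

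$$\mathbb E[P_l\mid\kappa^{\le j}]=P_j\qquad(l\ge j). \tag{2}$$

In particular the supports of the $P_j$ decrease with $j$.

Put $p=2s\ln k$. For large $s$ we have $pQ/n\le4s^6\ln k/k\le k^{-1/2}$. Let $1\le j\le r$, and condition on $\kappa^{\le j-1}$. Apply Lemma 3 to the remaining layers, with $\zeta$ the first $j-1$ layers of the array. By (N1), every function $f$ determined by $\kappa^{\le j-1}$ satisfies

$$\Big\|\int f\,d(P_{j+1}-P_j)\Big\|_p\le2k^{-(t+1)/2}\,\|f\|_{L^2(P_{j-1})}. \tag{3}$$

**Making the answers exact.** We construct signed measures $\tilde P_j$, determined by $\kappa^{\le j}$, and answer stage $j$ by integrating its targets against $\tilde P_j$. On answers that no population produces, the behavior of the stack may be defined arbitrarily. Put

$$\gamma_j=1-(j+2)\varepsilon,\qquad w_0=1,\qquad \tilde P_1=P_0+\gamma_0(P_1-P_0).$$

For $j=1,\dots,r$, let $V_j$ be spanned by the constant 1 and the targets of stages $1,\dots,j$. It is determined by $\kappa^{\le j-1}$ and has dimension at most $N=2rk^t$. Apply the reweighting theorem to $w_{j-1}V_j$ and $P_{j-1}$, and let $w_j$ be $w_{j-1}$ times the resulting weight. Let $(h_i)$ be an orthonormal basis of $w_jV_j$ in $L^2(P_{j-1})$. All these choices are made as functions of $\kappa^{\le j-1}$. Define

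$$\psi_j=\sum_ih_i\int h_i\,d(P_{j+1}-P_j),\qquad \tilde P_{j+1}=\tilde P_j+\gamma_jw_j\,(P_{j+1}-P_j-\psi_jP_{j-1}).$$

For $f\in V_j$ we have $\int w_jf\psi_j\,dP_{j-1}=\int w_jf\,d(P_{j+1}-P_j)$. So the update leaves the integral of every $f\in V_j$ unchanged. Hence $\tilde P=\tilde P_{r+1}$ has total mass 1 and reproduces all the answers exactly.

**Positivity.** For $y\in\operatorname{supp}P_{j-1}$ put $f_y=\sum_ih_i(y)h_i$. Then $\psi_j(y)=\int f_y\,d(P_{j+1}-P_j)$, and in $L^2(P_{j-1})$,

$$\|f_y\|^2=f_y(y)\le\sqrt{N/\varepsilon}\,\|f_y\|.$$

By (3), $\|\psi_j(y)\|_p\le2\sqrt{2r/(\varepsilon k)}\le\varepsilon/e$. So $|\psi_j(y)|>\varepsilon$ has probability at most $e^{-p}=k^{-2s}$. There are at most $rk^s$ pairs $(j,y)$. With probability at least $1/2$, therefore, $|\psi_j|\le\varepsilon$ on $\operatorname{supp}P_{j-1}$ for all $j$. Call such keys *good*.

Summation by parts gives

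$$\tilde P=2\varepsilon P_0+\sum_{j=1}^r(\gamma_{j-1}w_{j-1}-\gamma_jw_j)P_j+\gamma_rw_rP_{r+1}-\sum_{j=1}^r\gamma_jw_j\psi_jP_{j-1}.$$

The coefficient of $P_j$ in the first sum is at least $\varepsilon w_j$. For a good key, the $j$th term of the last sum is at most $\varepsilon w_{j-1}P_{j-1}$ in absolute value. Thus

$$\varepsilon P_0+\gamma_rw_rP_{r+1}\ \le\ \tilde P\ \le\ 2\sum_{j=0}^{r+1}P_j. \tag{4}$$

So $\tilde P$ is a population. By (4), each indexed candidate is malignant with probability at least $\varepsilon/(nQ)$, and each pair with probability at most $2(r+2)/n^2$. The lift is at most $2(r+2)Q^2/\varepsilon^2\le s^7$, so $\tilde P\in\mathcal P(s,1,s^7)$.

**The value of the output.** Put $\beta=1-\gamma_r\int w_r\,dP_{r+1}$. For a good key, (4) shows that the total variation distance between $\tilde P$ and $P_{r+1}$ is at most $\beta$. By (2) and the reweighting theorem, $\mathbb E\,P_{r+1}(w_r\ne1)\le r\varepsilon$. Hence

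$$\mathbb E\beta\le(2r+2)\varepsilon\le4/K.$$

The output rule $S$ is determined by $\kappa^{\le r}$. Let $S'=S$ if its expected size is at most $2b/\eta$, and let $S'$ be empty otherwise. Under $P_r$, property (N3) bounds the probability that $\mathcal R$ occurs and a given candidate is malignant by $1/(ns_0K)=1/(bK)$. Using (2),

$$\mathbb E\,P_{r+1}(S'\cap Y\neq\emptyset)=\mathbb E\,P_r(S'\cap Y\ne\emptyset)\le\frac1K+\frac2{\eta K}.$$

The nonnegative quantity $P_{r+1}(S'\cap Y\neq\emptyset)+\beta$ thus has mean at most $7/(\eta K)$. For some good key it is at most $14/(\eta K)$. On the corresponding population $\tilde P$,

$$\mathrm{sens}(S')\le\eta,\qquad \mathrm{OPT}(b)\ge\mathrm{sens}(S_\kappa)\ge1-1/K-\beta\ge1-\eta.$$

Finally, if $S'\neq S$ then $\mathrm{FP}(S)>2b/\eta-s_0\ge b/\eta$. □

### A.2 The upper bound

We return to the notation of Algorithm 1, and call $c_i$ the *cost* of candidate $i$. A rule that marks nothing where $\pi(x)=0$ satisfies

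$$\mathbb E_+\sum_{i\in S}c_i=(B/b)\,\mathrm{FP}(S).$$

The budget in cost units is therefore $B$. Adding intensity $z$ costs at most $\sum_ic_iz_i$. Costs are positive on $U$, so the maximum in Step 2(b) is attained. For a vector $v$ and a partition, $\bar v$ denotes the $c$-weighted average of $v$ on each color.

**Lemma 4** *Step 2(c) can be carried out, and the number of colors is bounded in terms of $s,M,\Lambda$ and $\eta$.*

*Proof* Since $\sum_ia_i\le s$, the total cost of $U$ is at most $sB/\varepsilon$. Conditioning on $Y\neq\emptyset$ does not increase lifts. For distinct non-neighbors $i,l\in U$ it follows that

$$W(i,l)=\frac{\mathbb E_x[w_j\mathbf 1(i,l\in Y)]}{\Lambda s^2c_ic_l}\le\frac{a_ia_l}{s^2c_ic_l}\le1.$$

Put $W=0$ on the other pairs. Apply weak regularity with probabilities proportional to $c_i$ and with $\delta=\varepsilon^2/(\Lambda s^4B^2)$. Intersect the resulting partition with $\mathcal C_j$ and with the intervals of (C1). At most $1+\log_2s$ of these intervals occur, because $R_i^j\le s$.

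Let $u$ be as in (C2). Its quadratic form against $W'$ is zero, so the distinct non-neighbors contribute at most 1 to $\mathbb E_x[w_ju(Y)^2]$. By $u_iu_l\le(u_i^2+u_l^2)/2$, the diagonal and the neighbors together contribute at most $M\sum_ic_iR_i^ju_i^2$. So a suitable refinement exists, and it multiplies the number of colors by a bounded factor.

Conditions (C1) and (C2) involve only fitted quantities. The stack can therefore find a smallest refinement without knowing the graph. □

With $N$ colors there are at most $(N+1)^s$ profiles, so each stage has at most $Ck^2$ targets. The number of stages is governed by the potential

$$\Psi_j=\sum_{i:\,R_i^j\ge2}c_i\,(R_i^j)^{\varphi}.$$

**Lemma 5** *For every $x$ and $0\le j<J$, we have $\Psi_{j+1}\le\Psi_j^{1/\varphi^2}(10M)^{1/\varphi}$.*

*Proof* Write $R_i=R_i^{j+1}$ and $H=\{i:R_i\ge2\}$. Colors and averages refer to $\mathcal C_{j+1}$. Where $R_i^j\ge2$, let $\rho_i$ be the largest power of 2 not exceeding $R_i^j$. By (C1), $\rho$ is constant on colors. It is defined on all of $H$, since $R_i\le R_i^j$.

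The intensity chosen in Step 2(b) is optimal, so raising it on one color $G$ cannot increase the objective. Differentiating gives

$$\sum_{i\in G}c_iR_i\le\sum_{i\in G}c_i. \tag{5}$$

Multiply by $\rho^\varphi$ and sum over the colors on which $\rho$ is defined:

$$\sum_{i\in H}c_iR_i\rho_i^\varphi\le\Psi_j. \tag{6}$$

Next put $\Delta=\sum_{i\in H}c_iR_i^2/\rho_i$. Let $v_i=R_i/(2\rho_i)$ on $H$ and $v_i=0$ elsewhere, and let $u=v-\bar v$. Then $0\le v_i\le1$, so (C2) applies to $u$. By (5), $\sum_ic_iR_i\bar v_i\le\sum_ic_iv_i$. Therefore

$$\mathbb E_x[w_{j+1}u(Y)]\ge\sum_{i\in H}c_i(R_i-1)v_i\ge\Delta/4.$$

The vector $u$ vanishes wherever $\rho$ is undefined, and subtracting a mean cannot increase a weighted sum of squares. So

$$\sum_ic_iR_i^ju_i^2\le2\sum_{i\in H}c_i\rho_iv_i^2=\Delta/2.$$

Cauchy–Schwarz, the bounds $w_{j+1}\le w_j\le1$, and (C2) now give $\Delta^2/16\le M\Delta/2+1$. Hence $\Delta\le10M$.

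Finally, $1/\varphi^2+1/\varphi=1$ and

$$R_i^\varphi=(R_i\rho_i^\varphi)^{1/\varphi^2}\,(R_i^2/\rho_i)^{1/\varphi}.$$

Hölder's inequality and (6) give $\Psi_{j+1}\le\Psi_j^{1/\varphi^2}\Delta^{1/\varphi}$. □

**Corollary 1** *For every $x$, Steps 1–3 cost at most $19M$.*

*Proof* Step 1 costs at most $\sum_ia_i/s\le1$. By comparison with $z=0$, the $j$th intensity in Step 2 costs at most $\mathbb E_xw_{j-1}-\mathbb E_xw_j$. These amounts sum to at most 1.

We have $\Psi_0\le s^{\varphi-1}\sum_ia_i\le s^\varphi$ and $\varphi^{2J}\ge\ln s$. Lemma 5 gives

$$\Psi_J\le10M\Big(\frac{\Psi_0}{10M}\Big)^{\varphi^{-2J}}\le10Me^\varphi .$$

Step 3 therefore costs at most $\Psi_J/2^\varphi\le17M$. □

*Proof (of Theorem 2)* Algorithm 1 has $J+L+2$ stages, and $L$ depends only on $M$ and $\eta$. Step 4 has expected cost at most $B$. By Corollary 1, Step 5 brings the total expected cost down to at most $B$, so $\mathrm{FP}(S)\le b$.

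Let $S^*$ be an optimal rule. Put $v_i=\mathbb P(i\in S^*\mid X)$ for $i\in U'$ and $v_i=0$ otherwise. This vector is feasible in Step 4. Take averages over $\mathcal C_{J+1}$. By (C1), $U'$ is a union of colors, and $R_i^J<2$ on it. Hence

$$\mathbb E_+[w_J\,\bar v(Y)]\le2B,\qquad \mathbb E_+\big[w_J\,(v(Y)-\bar v(Y))^2\big]\le2MB+1,$$

where the second bound uses (C2) and $\sum_ic_i(v_i-\bar v_i)^2\le\sum_ic_iv_i$.

The event $\mathcal G=\{\bar v(Y)\le2B/\varepsilon\}$ is determined by $X$ and the profile. Throughout Step 4 we have $m\le w_J$. The two bounds above therefore give

$$\mathbb E_+[m\mathbf 1_{\mathcal G^c}]\le\varepsilon,\qquad \mathbb E_+[m\mathbf 1_{\mathcal G}\,v(Y)^2]\le C_1. \tag{7}$$

Let $\tau=1-\mathbb E_+m$ be the current sensitivity. Given $Y\ne\emptyset$, the probability that $S^*$ contains a discarded malignant candidate is at most $(\varepsilon/B)B=\varepsilon$. Also, $m=0$ whenever $Y$ contains a candidate marked in Step 1 or Step 3. With (7), these facts give

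$$\mathbb E_+[m\mathbf 1_{\mathcal G}\,v(Y)]\ge\mathbb E_+\big[m\mathbf 1_{\mathcal G}\,\mathbf 1(S^*\cap U'\cap Y\neq\emptyset)\big]\ge\mathrm{OPT}(b)-\tau-2\varepsilon.$$

For $y\ge0$ we have $1-e^{-y}\ge\max\{0,\,y-y^2/2\}$. Each repetition of Step 4 thus raises $\tau$ by at least the maximum of its objective. That maximum is at least

$$\frac{\mathrm{OPT}(b)-\tau-2\varepsilon}L-\frac{C_1}{2L^2}\ \ge\ \frac{\mathrm{OPT}(b)-3\varepsilon-\tau}L.$$

After $L$ repetitions, $\tau\ge(1-1/e)(\mathrm{OPT}(b)-3\varepsilon)$. Step 5 loses at most $19M/B=\varepsilon$. The final sensitivity is therefore at least $(1-1/e)\mathrm{OPT}(b)-\eta$. □
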